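# Return-Gap Task Sampling Is Optimally Competitive with the Best Curriculum

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task reinforcement learning agent must decide which task to practice next. The DRATS algorithm of Corrado, Huang and Hanna (2026) favors the tasks with the largest return gap. Existing theory shows that such rules converge, but does not say how much data a better curriculum would have saved. We compare DRATS with a clairvoyant curriculum that knows the tasks, the learner and all transfer effects. If that curriculum reaches worst-task gap $v$ in $N$ rounds, then DRATS reaches gap $u$ in essentially

$$\frac{\kappa u\ln(e/u)}{u-\kappa v}\cdot N$$

rounds. The number of tasks $k$ enters only through an additive term. We prove that no black-box sampler has a smaller ratio, including its leading constant. The constant $\kappa$ describes the learner. It equals 1 for exponential weights with a small step size, on arbitrary MDPs with arbitrary positive or negative transfer. Without reference returns, every black-box sampler loses a factor $\Omega(k)$. Finally, on sparse-reward sequence tasks, DRATS with posterior sampling nearly matches every combination of learner and curriculum, for every prior.

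## 1 Introduction

Training one agent on many tasks allows experience on one task to improve, or damage, performance on another. A good curriculum can exploit these effects. It may keep practicing a solved task because that task helps others, or postpone a hard task until transfer makes it easy. Practical samplers do not know the transfer structure. They rank tasks by a simple score, such as learning progress (Portelas et al., 2020), current return (Cho et al., 2024), or the gap to a reference return (Corrado et al., 2026).

Corrado et al. find that their gap-based sampler, DRATS, is more data efficient than the alternatives they test. Their theorem is a convergence bound for a low-regret learner and makes no comparison between samplers. Coelho et al. (2026) show that a learned sampler can beat DRATS. This leaves two questions. How much can any curriculum gain over return-gap sampling? Can another sampler guarantee to lose less?

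In this work, we answer both questions exactly for a broad class of learners. The main idea is to compare two independent training runs in both directions. The clairvoyant run produces a good policy, which caps the total gap that DRATS can accumulate. The current DRATS policy, in turn, caps the total gap that the clairvoyant run can accumulate. Together, these bounds show that the work remaining for DRATS is proportional to its current gap, so the remaining work decays geometrically. Our contributions are:

1. We bound the budget of DRATS by a multiple of the best curriculum's budget on the same instance, plus an additive term. Given $\kappa$, the multiple does not depend on the number of tasks or the size of the policy class (Theorem 4.2).
2. We show that this multiple is exactly optimal among black-box samplers, and that reference returns are necessary to obtain it (Theorems 4.3 and 4.4).
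3. We establish the guarantee for exponential weights, stable regularized fitting, a linear policy gradient method, and learners with approximately symmetric positive transfer (Theorems 5.1 and 5.2).
4. For sequence tasks, we allow the competitor to choose its own learner and exploration strategy as well (Theorem 5.3).

## 2 Related Work

**Curriculum Learning.** Xu and Tewari (2022) compare adaptive and oracle curricula through minimax rates in linear regression. Rajaraman et al. (2026) prove benefits of automatic curricula for reasoning models. Gu et al. (2026) bound a sampler's regret against the best immediate choice. Coelho et al. (2026) show that no fixed priority rule works in a model where the score and the usefulness of a task can be related with either sign. We compete with the best entire training run on each instance, including the policies that run would have visited.

**Distributionally Robust Optimization.** On-demand sampling learns $k$ distributions from a number of samples that is nearly additive in $k$ and the complexity of the hypothesis class (Blum et al., 2017; Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). These bounds are worst-case optimal, but need not reflect what a good curriculum achieves on a given instance. Hanashiro et al. (2026) show that unknown optimal errors cause a multiplicative penalty in $k$ for classification, in the same spirit as Theorem 4.4.

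The closest samplers are those of Abernethy et al. (2022), who prove convergence of worst-group sampling for convex losses, and Shekhar et al. (2021). The latter approach the best mixture under monotonicity assumptions, at a rate governed by $k$, the smallest mixture weight and uniform convergence. Neither gives a competitive ratio for the training budget.

**Greedy Algorithms and Online Learning.** Our geometric recursion follows the analysis of greedy submodular maximization (Nemhauser et al., 1978). Merging two independent runs is a device used by Golovin and Krause (2011). We do not assume submodularity, and more data may increase a gap. The nested sets in our lower bound are familiar from online set cover (Alon et al., 2009). The sampler analysis combines implicit exploration (Neu, 2015) with projection for tracking (Herbster and Warmuth, 2001). Theorem 5.3 builds on information-ratio arguments and approximate learning targets (Russo and Van Roy, 2016; 2022). Our learning target is the competitor's transcript.

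## 3 Preliminaries: Learners, Curricula and Samplers

There are $k\ge2$ episodic MDPs, with episode returns in $[0,1]$. Let $J_i(\pi)$ be the expected return of policy $\pi$ on task $i$. The reference $J_i^{\rm ref}\le1$ is at least the expected return of every policy the learner can produce. The *return gap* is

$$g_i(\pi)=J_i^{\rm ref}-J_i(\pi)\in[0,1].$$

In round $t=0,1,\dots$, the *learner* holds a policy $\pi_t$. A task $i_t$ is chosen, and $\pi_t$ is run on it once, with return $R_t$. The learner may collect a fixed number of further episodes from that task, and then updates its policy. Budgets are counted in rounds.

A *curriculum* $\sigma$ is any randomized rule for choosing $i_t$ from the full history. It may depend on the MDPs and on the learner. Our benchmark is

$$\mathrm{OPT}(N)=\inf_{\sigma,\omega}\ \mathbb E\max_i\sum_{t=0}^N\omega_t\,g_i(\pi_t^\sigma),$$

where $\omega$ ranges over fixed probability vectors. Thus the competitor may return its last policy or an average of its policies.

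A *black-box sampler* chooses $i_t$ using only $k$, the references, its own coins and the previous on-policy episodes. For a run of DRATS, we write

$$\mathrm{Gap}(s,T)=\mathbb E\max_i\frac1{T-s}\sum_{t=s}^{T-1}g_i(\pi_t).$$

This is the expected worst-task gap of the uniform mixture of $\pi_s,\dots,\pi_{T-1}$.

## 4 The Competitive Ratio of Return-Gap Sampling

### 4.1 The Sampler

We use the KL-regularized update and the minimum-probability projection of DRATS. We update after every round, and therefore replace its batch estimate of the gaps by a one-episode estimate. For a tolerance $\delta\in(0,1]$, set

$$\varepsilon=\frac{\delta}{4k},\qquad \eta=\frac{4\ln k}{\delta},\qquad \alpha=\frac{\delta}{24k},\qquad W=\left\lceil\frac{192k\ln(4k/\delta)}{\delta^2}\right\rceil .$$

**Algorithm 1: DRATS with one-episode estimates.** Start with $q_0$ uniform. In round $t$:

1. Draw $i_t\sim q_t$, observe $R_t$, and let the learner update.
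2. Set $\displaystyle \hat g_{t,i}=1-\frac{(1-J_i^{\rm ref}+R_t)\mathbf 1\{i_t=i\}}{q_{t,i}+\alpha}$.
3. Set $\tilde q_i\propto q_{t,i}^{\,1-\alpha/\eta}\exp(\alpha\hat g_{t,i})$.
4. Let $q_{t+1}$ minimize $\mathrm{KL}(q\|\tilde q)$ over $\mathcal Q=\{q\in\Delta^k:q\ge\varepsilon\}$, where $\Delta^k$ is the probability simplex.

### 4.2 Competing with Every Curriculum

Some assumption on the learner is needed, since an arbitrary learner could respond only to one secret sequence of tasks. Let $n(\sigma,t)$ be the vector of expected task counts after $t$ rounds of $\sigma$, and let $\bar g(\sigma,t)=\mathbb E\,g(\pi_t^\sigma)$.

**Definition 4.1.** Let $\kappa\ge1$ and $\zeta\ge0$. A learner has *$(\kappa,\zeta)$-low self-regret* on the given tasks if there are real numbers $\Phi(\sigma,t)$ such that, for all curricula and times,

$$\Phi(\sigma,t+1)-\Phi(\sigma,t)\ge\mathbb E\,g_{i_t}(\pi_t^\sigma),\tag{1}$$

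$$\Phi(\sigma',t')\le\Phi(\sigma,t)+\kappa\langle n(\sigma',t'),\bar g(\sigma,t)\rangle+\zeta t'.\tag{2}$$

To interpret this, take $\kappa=1$ and let $\Phi$ be the expected gap accumulated during training. Then (2) is a regret bound. Up to $\zeta t'$, the learner's regret against a policy it could have learned is at most the gap it would have accumulated while learning that policy. Section 5 verifies the definition for concrete learners.

**Theorem 4.2 (DRATS is competitive).** *Suppose the learner has $(\kappa,\zeta)$-low self-regret and $\mathrm{OPT}(N)\le v$, where $N\ge1$. Put $\Lambda=\kappa N+W$. Whenever $T-s\ge\Lambda$,*

$$\mathrm{Gap}(s,T)\le\frac{T(\kappa v+\zeta)+\Lambda e^{-s/\Lambda}}{T-s}+2\delta+\zeta.\tag{3}$$

*In particular, for $\kappa v+\zeta<u<1$, we have $\mathrm{Gap}(s,T)\le u+2\delta+\zeta$ at*

$$s=\lceil\Lambda\ln(1/u)\rceil,\qquad T=\left\lceil\frac{u(s+\Lambda)}{u-\kappa v-\zeta}\right\rceil .$$

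*Proof.* See Appendix B. ∎

The sampler does not use $N$, $v$ or $\kappa$, so (3) holds for all budgets $N$ at once. For example, averaging the second half of a run of even length $T\ge2(\kappa N+W)\ln(e/\delta)$ gives gap at most $2\kappa\,\mathrm{OPT}(N)+3\delta+3\zeta$.

Letting $N\to\infty$ and then $\delta,\zeta\to0$, the ratio $T/N$ in the theorem tends to

$$\Gamma_\kappa(u,v)=\frac{\kappa u\ln(e/u)}{u-\kappa v}.$$

For instance, $\Gamma_1(u,0)=1+\ln(1/u)$ and $\Gamma_1(0.02,0.01)<10$, however many tasks there are.

### 4.3 Optimality

**Theorem 4.3 (No sampler has a smaller ratio).** *Fix $\kappa\ge1$, $\zeta>0$, $0<\kappa v<u<1$ and $c<\Gamma_\kappa(u,v)$. There is a $k$ with the following property. For every sufficiently large $N$ and every black-box sampler, there are $k$ one-step tasks and a learner with $(\kappa,\zeta)$-low self-regret such that $\mathrm{OPT}(N)\le v$, while under the sampler some task $i^*$ satisfies*

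$$\mathbb E\,g_{i^*}(\pi_t)>u\qquad\text{for all }t\le cN.$$

*The tasks share an optimal policy and the references are exact. For $\kappa=1$, the learner is ordinary exponential weights with the loss (4) below.*

The proof even allows the sampler to see the gap of each executed action on all $k$ tasks. The next result shows what the references contribute.

**Theorem 4.4 (References are necessary).** *Fix $k\ge2$ and $\zeta>0$. For every black-box sampler that is not given the references, and every sufficiently large $N$, there are $k$ one-step tasks and an exponential-weights learner with $(1,\zeta)$-low self-regret such that $\mathrm{OPT}(N)=o(1)$, while under the sampler some task satisfies*

$$\mathbb E\,g_{i^*}(\pi_t)\ge1/3\qquad\text{for all }t\le kN/16.$$

*Here gaps are measured against the optimal returns.*

*Proof of Theorems 4.3 and 4.4.* See Appendix D. ∎

Theorem 4.4 applies to uniform sampling, to learning-progress sampling, and to DRATS with references estimated by the largest observed return.

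## 5 Learners

### 5.1 Learners with Low Self-Regret

Expectations in the following conditions are conditional on the past and on $i_t=i$.

**Exponential weights.** Let $\Theta$ be any finite policy class, with prior $\mu$. The policy $\pi_t$ draws and executes $\theta\sim\rho_t$, where

$$\rho_t(\theta)\propto\mu(\theta)\exp\Big(-\lambda\sum_{r<t}\ell_r(\theta)\Big),\qquad 0<\lambda\le1/2.$$

We require, for every $\theta$,

$$g_i(\theta)\le\mathbb E\ell_t(\theta)\le\kappa g_i(\theta),\qquad \mathbb E\ell_t(\theta)^2\le V,\qquad |\ell_t(\theta)|\le1/\lambda.$$

The standard choice collects one extra trajectory $\tau$ from an exploration policy $\nu$ and uses

$$\ell_t(\theta)=J_i^{\rm ref}-\frac{\pi_\theta(\tau)}{\nu(\tau)}R(\tau).\tag{4}$$

Here $\pi_\theta(\tau)$ and $\nu(\tau)$ are products of action probabilities. If their ratio is at most $C$ and $\lambda\le1/(2C)$, the requirements hold in every MDP with $\kappa=1$ and $V=2C$. The reference in (4) cancels from $\rho_t$.

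**Regularized fitting.** The learner stores one datum $z_t$ per round and chooses $\theta_t$ to minimize $\Omega(\theta)+\sum_{r<t}\ell(\theta,z_r)$. The loss is nonnegative, minimizers exist, and nothing need be convex. We require

$$\mathbb E\ell(\theta,z_t)\le\kappa g_i(\theta)\ \text{ for all }\theta,\qquad \mathbb E\ell(\theta_{t+1},z_t)\ge g_i(\theta_t).$$

After rescaling the objective, this holds if the expected loss is comparable to the gap and refitting leaves a fixed fraction of the loss on the new datum.

**Linear policy gradient.** Task $i$ draws a state $x$ from an arbitrary distribution on the unit ball. The policy plays $\theta x$ for a matrix $\theta$ and receives $1-\|\theta x-\theta^*x\|^2$, with reference 1. The deterministic policy gradient update is

$$\theta_{t+1}=\theta_t-\lambda(\theta_t-\theta^*)x_tx_t^\top,\qquad 0<\lambda\le1.$$

We require $b\|x\|\le\|(\theta_0-\theta^*)x\|\le\|x\|$ for all $x$ and some $b>0$. This learner stores no data, and its result depends on the order of the tasks.

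**Theorem 5.1.** *These learners have low self-regret with the following parameters:*

| Learner | Parameters |
|---|---|
| Exponential weights | $(\kappa,\ 2\lambda V)$ |
| Regularized fitting | $(\kappa,\ 0)$ |
| Linear policy gradient | $(b^{-2}(1-\lambda/2)^{-2},\ 0)$ |

*Proof.* See Appendix C. ∎

### 5.2 Approximately Symmetric Transfer

We can also work directly with learning curves. Suppose the gaps are a function $g(n)$ of the vector $n$ of task counts. The transfer from task $j$ to task $i$ is

$$\tau_{ij}(n)=g_i(n)-g_i(n+e_j).$$

**Theorem 5.2.** *Suppose $\kappa\ge1$ and $0\le\tau_{ij}(n)\le\kappa\tau_{ji}(n)$ for all $i,j,n$. Then the conclusions of Theorem 4.2 hold with $\zeta=0$ and with $v$ in place of $\kappa v$.*

*Proof.* See Appendix C. ∎

The curves may have plateaus and increasing returns. In this model, once $N\ge W$, a curriculum can save more than a logarithmic factor at comparable accuracy only if transfer is strongly asymmetric.

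### 5.3 Competing with Every Algorithm

So far the competitor has used the same learner as DRATS. We now remove this restriction for a sparse-reward model of tasks with verifiable answers.

An unknown map $\theta^*:\mathcal X\to[A]^H$ assigns a correct action sequence to each prompt in a finite set $\mathcal X$. It is drawn from an arbitrary prior, which may encode any shared structure. Task $i$ draws a prompt from a fixed distribution $D_i$. An episode ends with return 0 at the first wrong action, or with return 1 after $H$ correct actions. All references equal 1. *Posterior sampling* draws $\theta$ from the current posterior and plays $\theta(x)$. Expectations now include the prior.

**Theorem 5.3 (Near-optimality for every prior).** *Suppose some algorithm, knowing the prior and all $D_i$ and choosing tasks and actions adaptively, uses $N\ge1$ episodes and returns $\hat\pi$ with $\mathbb E\max_i g_i(\hat\pi)\le v$. Then DRATS with posterior sampling satisfies*

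$$\mathrm{Gap}(T/2,T)\le128v+4\delta$$

*for every even $T\ge2\big(128AN\ln(eH/\delta)+W\big)\ln(e/\delta)$.*

*Proof.* See Appendix E. ∎

The factor multiplying $N$ is logarithmic in the horizon. It does not depend on the number of tasks, the number of prompts or the entropy of the prior.

## 6 Limitations

We do not show that PPO with a neural network has low self-regret. When a learner extracts little information from tasks with large gaps, $\kappa$ can be large, and Theorem 4.3 shows that some dependence on $\kappa$ is unavoidable. That lower bound concerns black-box samplers and does not cover samplers that inspect the learner's state or extra episodes. Our upper bounds require valid references, concern an averaged policy, and include the additive term $W$. We do not know whether the factors in Theorem 5.3 are optimal.

## 7 Conclusion

We determined the cost of not knowing the right curriculum for learners with low self-regret. At large budgets, the optimal ratio over arbitrarily many tasks is $\Gamma_\kappa(u,v)$, and sampling by return gap attains it. Reference returns are what make the ratio independent of the number of tasks. On sequence tasks, the same sampler also nearly matches algorithms that choose their own learning rule.

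## Appendix A: Analysis of the Sampler

Throughout the appendices, $G_t=\mathbb E\,g_{i_t}(\pi_t)$ is the expected gap on the task that DRATS samples.

**Lemma A.1.** *For every learner and every interval of length $L=T-s\ge W$,*

$$\mathrm{Gap}(s,T)\le\frac1L\sum_{t=s}^{T-1}G_t+\delta.$$

*Proof.* Put $c_t=1-J_{i_t}^{\rm ref}+R_t\in[0,2]$, $\hat c_{t,i}=1-\hat g_{t,i}\ge0$ and $\beta=\alpha/\eta\le1/2$. Sums over $t$ run over the interval.

**Step 1: one update.** The normalizer $Z_t$ of $\tilde q$ satisfies, by Hölder's inequality,

$$Z_t:=\sum_iq_{t,i}^{1-\beta}e^{-\alpha\hat c_{t,i}}\le k^\beta\Big(\sum_iq_{t,i}e^{-\alpha\hat c_{t,i}/(1-\beta)}\Big)^{1-\beta}.$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\ln Z_t\le\beta\ln k-\alpha\langle q_t,\hat c_t\rangle+\alpha^2\langle q_t,\hat c_t^{\,2}\rangle.$$

For $p\in\mathcal Q$, the Pythagorean inequality for KL projections gives $\mathrm{KL}(p\|q_{t+1})\le\mathrm{KL}(p\|\tilde q)$. Hence

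$$\mathrm{KL}(p\|q_{t+1})-\mathrm{KL}(p\|q_t)\le\beta\langle p,\ln q_t\rangle+\alpha\langle p,\hat c_t\rangle+\ln Z_t.$$

The first term on the right is nonpositive. Also,

$$\langle q_t,\hat c_t\rangle=c_t-\alpha\hat c_{t,i_t},\qquad \langle q_t,\hat c_t^{\,2}\rangle\le2\hat c_{t,i_t},\qquad \mathrm{KL}(p\|q_s)\le\ln(1/\varepsilon).$$

Summing gives, simultaneously for all $p\in\mathcal Q$,

$$\sum_t\big(c_t-\langle p,\hat c_t\rangle\big)\le\frac{\ln(1/\varepsilon)}\alpha+\frac{L\ln k}\eta+3\alpha\sum_t\hat c_{t,i_t}.\tag{5}$$

**Step 2: estimation error.** From $c_t\le2$ and $z/(1+z/2)\le\ln(1+z)$ for $z\ge0$,

$$e^{\alpha\hat c_{t,i}}\le1+\alpha c_t\mathbf 1\{i_t=i\}/q_{t,i}.$$

The right side has conditional mean at most $e^{\alpha(1-g_i(\pi_t))}$. Thus $E_i=\sum_t(\hat c_{t,i}-1+g_i(\pi_t))$ satisfies $\mathbb Ee^{\alpha E_i}\le1$, and $\mathbb E\max_iE_i\le(\ln k)/\alpha$.

**Step 3: combining the bounds.** In (5), take $p=(1-k\varepsilon)e_i+\varepsilon\mathbf 1$, where $i$ maximizes $\sum_tg_i(\pi_t)$. Then $\langle p,g\rangle\ge g_i-k\varepsilon$. Using $\mathbb Ec_t=1-G_t$ and $\mathbb E\hat c_{t,i_t}\le2k$,

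$$\mathrm{Gap}(s,T)-\frac1L\sum_tG_t\le\frac{\ln(1/\varepsilon)+\ln k}{\alpha L}+\frac{\ln k}\eta+6\alpha k+k\varepsilon.$$

Each of the four terms is at most $\delta/4$. ∎

**Lemma A.2.** *Fix $T$. Suppose there are $K>0$, $B\ge0$ and a possibly random $p\in\Delta^k$ such that*

$$\sum_{t=s}^{T-1}G_t\le K\,\mathbb E\langle p,g(\pi_s)\rangle+B\qquad\text{for all }s<T.\tag{6}$$

*Then, whenever $T-s\ge K+W$,*

$$\mathrm{Gap}(s,T)\le2\delta+\frac{B+(K+W)e^{-s/(K+W)}}{T-s}.$$

*Proof.* Let $U_s=\sum_{t=s}^{T-1}G_t-B-K\delta$. This sequence is nonincreasing, and $U_0\le K$ by (6). For $r+W\le T$, average (6) over $s=r,\dots,r+W-1$ and apply Lemma A.1:

$$U_{r+W}\le K\big(\mathrm{Gap}(r,r+W)-\delta\big)\le\frac KW(U_r-U_{r+W}).$$

Thus $U_{r+W}\le(1-z)U_r$, where $z=W/(K+W)$. Consequently,

$$U_s\le K(1-z)^{\lfloor s/W\rfloor}=(K+W)(1-z)^{\lfloor s/W\rfloor+1}\le(K+W)e^{-s/(K+W)}.$$

Lemma A.1 gives $\mathrm{Gap}(s,T)\le\delta+(U_s+B+K\delta)/(T-s)$, and $K\le T-s$. ∎

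Both lemmas remain valid when expectations include a random choice of the tasks.

## Appendix B: Proof of Theorem 4.2

By continuity of (3) in $v$, we may assume that some pair $(\sigma^*,\omega)$ achieves value at most $v$. Write $\Phi_t$ for the potential of DRATS and $\Phi^*=\Phi(\sigma^*,N)$.

**Step 1: the competitor bounds DRATS.** By (1), $\Phi(\sigma^*,r)\le\Phi^*$ for $r\le N$. Apply (2) with DRATS at time $T$ on the left and $(\sigma^*,r)$ on the right, and average over $r$ with weights $\omega_r$. Every coordinate of $\sum_r\omega_r\bar g(\sigma^*,r)$ is at most $v$, so

$$\Phi_T\le\Phi^*+T(\kappa v+\zeta).$$

**Step 2: DRATS bounds the competitor.** Put $p=n(\sigma^*,N)/N$. Applying (2) in the other direction gives

$$\Phi^*\le\Phi_s+\kappa N\,\mathbb E\langle p,g(\pi_s)\rangle+\zeta N.$$

**Step 3: combining the bounds.** By (1), $\sum_{t=s}^{T-1}G_t\le\Phi_T-\Phi_s$. Hence (6) holds with $K=\kappa N$ and $B=T(\kappa v+\zeta)+\zeta N$. Lemma A.2 and $N\le T-s$ give (3).

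For the stated $s$ and $T$, we have $T-s\ge\Lambda$, $e^{-s/\Lambda}\le u$, and $T(\kappa v+\zeta)+\Lambda u\le u(T-s)$. This proves the second claim. ∎

## Appendix C: Proofs for the Learners

### C.1 Proof of Theorem 5.1

To verify (2), we take independent runs of $(\sigma,t)$ and $(\sigma',t')$. Primes denote quantities from the second run.

**Exponential weights.** Add $\zeta=2\lambda V$ to every loss. This leaves the learner unchanged. Since $e^x\le1+x+x^2$ for $x\le1$, the shifted losses satisfy, conditionally,

$$\mathbb Ee^{-\lambda\tilde\ell_t(\theta)}\le e^{-2\lambda^2V}\big(1-\lambda g_i(\theta)+\lambda^2V\big)\le1-\lambda g_i(\theta).\tag{7}$$

The last step uses $1-\lambda g_i(\theta)\ge1/2$. Define

$$L_t=\sum_{r<t}\tilde\ell_r,\qquad F(L)=-\frac1\lambda\ln\sum_\theta\mu(\theta)e^{-\lambda L(\theta)},\qquad\Phi(\sigma,t)=\mathbb EF(L_t).$$

Since $-\ln x\ge1-x$,

$$F(L_{t+1})-F(L_t)\ge\frac{1-\mathbb E_{\theta\sim\rho_t}e^{-\lambda\tilde\ell_t(\theta)}}\lambda .$$

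Together with (7), this proves (1).

Iterating (7) gives $\mathbb Ee^{-\lambda L_t(\theta)}\le1$ for every fixed $\theta$. By independence and the same inequality for $-\ln x$,

$$\mathbb EF(L'_{t'})\le\mathbb EF(L'_{t'}+L_t).$$

Jensen's inequality gives

$$F(L_t+L'_{t'})\le F(L_t)+\mathbb E_{\theta\sim\rho_t}L'_{t'}(\theta).$$

By independence, the last term has expectation at most $\kappa\langle n(\sigma',t'),\bar g(\sigma,t)\rangle+\zeta t'$. This proves (2).

**Regularized fitting.** Let $F(\mathcal D)$ be the minimum objective value on dataset $\mathcal D$, and set $\Phi(\sigma,t)=\mathbb EF(\mathcal D_t)$. Evaluating the old objective at $\theta_{t+1}$ gives

$$F(\mathcal D_{t+1})\ge F(\mathcal D_t)+\ell(\theta_{t+1},z_t),$$

which proves (1). Losses are nonnegative, so, with union taken as multisets,

$$F(\mathcal D'_{t'})\le F(\mathcal D_t\cup\mathcal D'_{t'})\le F(\mathcal D_t)+\sum_{z\in\mathcal D'_{t'}}\ell(\theta_t,z).$$

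Taking expectations proves (2).

**Linear policy gradient.** Write $\theta_t-\theta^*=(\theta_0-\theta^*)M_t$, where $M_0=I$ and $M_{t+1}=M_t(I-\lambda x_tx_t^\top)$. Each $M_t$ is a contraction. For $x$ drawn from task $i$,

$$b^2\,\mathbb E_x\|M_tx\|^2\le g_i(\pi_t)\le\mathbb E_x\|M_tx\|^2.$$

For any matrix $X$, with $d=2-\lambda\|x\|^2\ge2-\lambda$,

$$\|X\|_F^2-\|X(I-\lambda xx^\top)\|_F^2=\lambda d\|Xx\|^2.\tag{8}$$

Thus $\Phi(\sigma,t)=-\mathbb E\|M_t\|_F^2/(\lambda(2-\lambda))$ satisfies (1).

For (2), put $M=M_t$, $X_r=MM'_r$ and $d_r=2-\lambda\|x'_r\|^2$. The usual least-mean-squares expansion (Cesa-Bianchi et al., 1996) gives

$$\begin{aligned}\|X_{r+1}-M\|_F^2-\|X_r-M\|_F^2&=-\lambda d_r\|X_rx'_r\|^2+2\lambda\langle X_rx'_r,Mx'_r\rangle\\&\le-\frac{\lambda d_r}2\|X_rx'_r\|^2+\frac{2\lambda}{d_r}\|Mx'_r\|^2.\end{aligned}$$

The left sides have a nonnegative sum, because $X_0=M$. Using (8) and the fact that $M$ is a contraction,

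$$\|M\|_F^2-\|M'_{t'}\|_F^2\le\|M\|_F^2-\|MM'_{t'}\|_F^2\le\frac{4\lambda}{2-\lambda}\sum_{r<t'}\|Mx'_r\|^2.$$

Take expectations and divide by $\lambda(2-\lambda)$ to obtain (2). ∎

### C.2 Proof of Theorem 5.2

As before, fix a competitor with value at most $v$. Let it choose tasks $j_0,\dots,j_{N-1}$, with count vectors $m_0,\dots,m_N$. Gaps are nonincreasing, so $\mathbb E\max_ig_i(m_N)\le v$. Let $n_t$ be the count vectors of DRATS. Then

$$\begin{aligned}g_{i_t}(n_t)-g_{i_t}(n_t+m_N)&=\sum_{r<N}\tau_{i_tj_r}(n_t+m_r)\\&\le\kappa\sum_{r<N}\big[g_{j_r}(n_t+m_r)-g_{j_r}(n_{t+1}+m_r)\big].\end{aligned}$$

Sum over $t=s,\dots,T-1$. The right side telescopes to at most $\kappa\sum_rg_{j_r}(n_s)$. On the left, $g_{i_t}(n_t+m_N)\le\max_ig_i(m_N)$. Thus (6) holds with $K=\kappa N$, $B=Tv$ and $p=m_N/N$. Apply Lemma A.2 and finish as in Appendix B. ∎

## Appendix D: Lower Bounds

### D.1 Proof of Theorem 4.3

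By continuity of $\Gamma_\kappa$, we may slightly decrease $v$ and increase $u$. It therefore suffices to prove $\mathrm{OPT}(N)\le v+o(1)$ and $\mathbb E\,g_{i^*}(\pi_t)\ge(1-2\xi)u$ for arbitrarily small $\xi>0$. All $o(1)$ terms refer to $N\to\infty$ and are uniform over samplers.

**Step 1: the instance.** For an integer $m\ge1$, put $w_j=u^{j/m}$ and $N'=(1-2\xi)\kappa N$. Define

$$t_j=j\big(N'(1-u^{1/m})-2\xi N\big)\quad(0\le j\le m),\qquad t_{m+1}=\frac{u(N'+t_m-3\xi N)}{u-\kappa v}.$$

As $\xi\to0$ and then $m\to\infty$, we have $t_{m+1}/N\to\Gamma_\kappa(u,v)$. Fix $m$ and a small $\xi$ so that the $t_j$ increase and $t_{m+1}>cN$.

Let $k=M^{m+1}$ for a large integer $M$. Draw a chain

$$[k]=\mathcal T_0\supset\mathcal T_1\supset\dots\supset\mathcal T_{m+1}=\{i^*\},$$

where each set is a uniformly random $1/M$ fraction of the previous one. There are $C=m+3$ actions, and $\Theta$ consists of the constant policies. All references are 1, and action $a$ has a Bernoulli reward with mean $1-g_i(a)$. The gaps and initial scores are:

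| Action $a$ | Gap $g_i(a)$ | Initial score $S_a(0)$ |
|---|---|---|
| $j\in\{0,\dots,m\}$ | $w_j\mathbf 1\{i\in\mathcal T_j\}$ | $N'(1-w_j)$ |
| $\star$ | $v\mathbf 1\{i\ne i^*\}$ | $N'$ |
| $\infty$ | $0$ | $N^2$ |

The learner is exponential weights with $\mu(a)\propto e^{-\lambda S_a(0)}$, uniform exploration and the loss (4), with two changes. The loss of $\star$ is always multiplied by $\kappa$. The other losses are multiplied by $\kappa$ in rounds on $i^*$, once that task has been chosen more than $\xi N$ times. Neither change has any effect when $\kappa=1$. By Theorem 5.1 with $V=2\kappa^2C$, a sufficiently small constant $\lambda$ gives $(\kappa,\zeta)$-low self-regret.

Let $S_a(t)$ be $S_a(0)$ plus the sum of the conditional mean losses of $a$ before round $t$. Losses are bounded by a constant. By the Azuma–Hoeffding inequality and a union bound, with probability $1-o(1)$ all realized scores are within $N^{2/3}$ of $S_a(t)$ for $t\le\max(N,t_{m+1})$. On this event, an action whose score exceeds another's by $\Omega(N)$ has weight $e^{-\Omega(N)}$. In particular, action $\infty$ is negligible throughout.

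**Step 2: the clairvoyant curriculum.** Choose $i^*$ for all $N$ rounds. Then $S_\star(N)=N'$, while

$$S_j(N)\ge N'(1-w_j)+\kappa w_j\big((1-\xi)N-1\big)=N'+\kappa w_j(\xi N-1).$$

Hence $\pi_N$ concentrates on $\star$, and $\mathrm{OPT}(N)\le v+o(1)$.

**Step 3: the sampler cannot anticipate the chain.** Consider a *truncated run*. During $t_j\le t<t_{j+1}$, it draws the on-policy action from $\rho_t$ conditioned on $\{0,\dots,j\}$. It never activates the multiplier associated with $i^*$.

Before $t_j$, this run executes only actions below $j$ on-policy. Their gaps and relative weights involve only the reward distributions of those actions. Thus, given $\mathcal T_0,\dots,\mathcal T_{j-1}$, the tasks chosen before $t_j$ are independent of $\mathcal T_j$. The expected number of these choices lying in $\mathcal T_j$ is at most $\lceil t_j\rceil/M$.

Choose $M$ large enough, independently of $N$. By Markov's inequality, with probability at least $1-\xi$,

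$$\#\{t<t_j:i_t\in\mathcal T_j\}\le\xi N\qquad\text{for all }j\le m+1.\tag{9}$$

**Step 4: truncation has almost no effect.** Assume (9). For $j<m$ and $t_j\le t<t_{j+1}$,

$$S_j(t)\le N'(1-w_j)+w_j(\xi N+t-t_j)\le N'(1-w_{j+1})-u\xi N.$$

Every excluded action has score at least $N'(1-w_{j+1})$. For $t_m\le t<t_{m+1}$,

$$\begin{aligned}S_\star(t)-S_m(t)&\ge N'+\kappa v(t-\xi N)-N'(1-u)-u(\xi N+t-t_m)\\&\ge u(N'+t_m)-(u-\kappa v)t-2u\xi N\ \ge\ u\xi N.\end{aligned}$$

So, on (9) and the concentration event, the excluded actions have total weight $e^{-\Omega(N)}$ in every round before $t_{m+1}$. By (9) with $j=m+1$, the threshold for the multiplier is not reached either.

Couple the true and truncated runs until the true learner first draws an excluded action or activates the multiplier. A union bound over $O(N)$ rounds shows that, with probability at least $1-\xi-o(1)$, the runs agree and these weight bounds hold until $t_{m+1}$. Every action in $\{0,\dots,m\}$ has gap at least $u$ on $i^*$. On this event, therefore, $g_{i^*}(\pi_t)\ge u-o(1)$ for all $t<t_{m+1}$. Some fixed chain achieves at least the same probability, which proves the theorem. ∎

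### D.2 Proof of Theorem 4.4

There are two actions and a uniformly random task $i^*$. All rewards are Bernoulli$(1/2)$, except that action 1 has reward 1 on $i^*$. Thus $g_i(0)=\frac12\mathbf 1\{i=i^*\}$ and $g_i(1)=0$.

Use exponential weights over the two constant policies, with the loss (4), uniform exploration, a small constant $\lambda$, and initial scores $S_0(0)=0$ and $S_1(0)=N/4$. After $N$ rounds on $i^*$, we have $S_0=N/2$. Hence $\mathrm{OPT}(N)=o(1)$.

Consider the truncated run that always executes action 0 on-policy. The sampler's choices in this run are independent of $i^*$. By Markov's inequality, with probability at least $3/4$ it chooses $i^*$ at most $N/4$ times in the first $\lfloor kN/16\rfloor$ rounds. Then $S_0\le N/8$ and $S_1=N/4$ throughout. The concentration and coupling argument above gives, for some fixed $i^*$,

$$\mathbb E\,g_{i^*}(\pi_t)\ge3/8-o(1)\qquad\text{for all }t\le kN/16.\qquad∎$$

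## Appendix E: Proof of Theorem 5.3

We first show that a posterior sample reveals information about any accurate guess of the correct sequence. Information is measured in nats.

**Lemma E.1.** *Let $Y,\hat Y$ be jointly distributed in $[A]^H$. Let $Y'$ have the law of $Y$ and be independent of $(Y,\hat Y)$. Let $O$ be the length of the common prefix of $Y$ and $Y'$. Then*

$$I(\hat Y;O\mid Y')\ge\frac{\Pr(Y\ne Y')-64\Pr(Y\ne\hat Y)}{128A}.$$

*Proof.* For events $E,\hat E$ with $p=\Pr(E)\le1/2$ and $d=\Pr(E\triangle\hat E)$, we claim

$$I(\mathbf 1_E;\mathbf 1_{\hat E})\ge(p-8d)_+/32.\tag{10}$$

We may assume $d\le p/8$. Then $\Pr(E\cap\hat E)\ge7p/8$ and $\Pr(E)\Pr(\hat E)\le9p/16$. The inequality $\mathrm{KL}(P\|Q)\ge\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ bounds the information below by $(\sqrt{7/8}-3/4)^2p\ge p/32$. This proves (10).

Put $\epsilon=\Pr(Y\ne\hat Y)$. Let $w$ be the longest string that is a prefix of $Y$ with probability greater than $1/2$.

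Suppose first that $w$ has length $H$. Put $p=\Pr(Y\ne w)$, so that $\Pr(Y\ne Y')\le2p$. When $Y'=w$, the outcome $O$ determines whether $Y\ne w$. Data processing and (10) give $I(\hat Y;O\mid Y')\ge(p-8\epsilon)_+/64$, which suffices.

Otherwise, let $E_a$ and $\hat E_a$ be the events that $Y$ and $\hat Y$ begin with $wa$. Put $p_a=\Pr(E_a)$ and $d_a=\Pr(E_a\triangle\hat E_a)$. Then $p_a\le1/2$, $\sum_ap_a>1/2$ and $\sum_ad_a\le2\epsilon$. When $Y'$ begins with $wa$, the outcome $O$ determines $E_a$. By (10) and Cauchy–Schwarz,

$$I(\hat Y;O\mid Y')\ge\sum_a\frac{p_a(p_a-8d_a)_+}{32}\ge\frac{(1/2-16\epsilon)_+^2}{32A}\ge\frac{1-64\epsilon}{128A}.\qquad∎$$

We now prove the theorem. The only feedback within an episode is termination. We may therefore assume that every algorithm selects a whole sequence after seeing the prompt, and then observes the length of its correct prefix.

Run DRATS and the competitor independently given $\theta^*$. Let $\mathcal H_t$ be the history of DRATS before round $t$. Let $Z$ consist of the competitor's coins and its $N$ episodes. We include coins that draw an answer $\hat Y(i,x)$ from $\hat\pi$ for every task and prompt.

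**Step 1: DRATS learns about the competitor's transcript.** Given $\mathcal H_t$, the task $i_t$, the prompt $x_t$ and the submitted sequence $Y'$ are jointly independent of $(\theta^*,Z)$. Given also $(i_t,x_t)$, the sequence $Y'$ has the same law as $Y=\theta^*(x_t)$.

Apply Lemma E.1 conditionally, with $\hat Y=\hat Y(i_t,x_t)$, which is a function of $Z$. On average, $\Pr(Y\ne Y')=G_t$ and $\Pr(Y\ne\hat Y)=\mathbb E\,g_{i_t}(\hat\pi)\le v$. Hence

$$G_t-64v\le128A\,I(Z;\mathcal H_{t+1}\mid\mathcal H_t).$$

The chain rule, and the conditional independence of $Z$ and $\mathcal H_T$ given $\theta^*$, give

$$\sum_{t=s}^{T-1}(G_t-64v)\le128A\,I(Z;\mathcal H_T\mid\mathcal H_s)\le128A\,I(Z;\theta^*\mid\mathcal H_s).\tag{11}$$

**Step 2: the current gap bounds what remains to be learned.** Let $j_r,x'_r,o_r$ be the competitor's task, prompt and outcome in episode $r$. Conditionally on what precedes them, its coins, choices and prompts carry no information about $\theta^*$. Thus $I(Z;\theta^*\mid\mathcal H_s)$ is at most the sum over $r$ of the entropy of $o_r$, given $\mathcal H_s$ and the competitor's preceding record.

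Predict $o_r$ by drawing $\tilde\theta$ from the posterior given $\mathcal H_s$, and computing the outcome as if $\tilde\theta$ were correct. The prediction can fail only if $\tilde\theta(x'_r)\ne\theta^*(x'_r)$. Its error probability therefore satisfies $\epsilon_r\le\mathbb E\,g_{j_r}(\pi_s)$.

There are $H+1$ possible outcomes, so Fano's inequality bounds the conditional entropy by

$$\epsilon_r\ln(e/\epsilon_r)+\epsilon_r\ln H\le\epsilon_r\ln(H/\delta)+\delta.$$

The last step uses the tangent at $\delta$ of the concave function $x\ln(e/x)$. Let $p$ be the competitor's vector of empirical task frequencies. Summing over $r$,

$$I(Z;\theta^*\mid\mathcal H_s)\le N\ln(H/\delta)\,\mathbb E\langle p,g(\pi_s)\rangle+N\delta.\tag{12}$$

**Step 3: combining the bounds.** By (11) and (12), condition (6) holds with

$$K=128AN\ln(eH/\delta),\qquad B=64vT+K\delta.$$

Apply Lemma A.2 with $s=T/2\ge(K+W)\ln(e/\delta)$. The term $B/(T-s)$ is at most $128v+\delta$, and the exponential term is at most $\delta$. Therefore $\mathrm{Gap}(T/2,T)\le128v+4\delta$. ∎
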